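# On the Price of Manipulation in Online Strategic Classification

Claude

*Autonomous unpublished manuscript*

## Abstract

In online strategic classification, agents alter their features to obtain a better decision, and the learner sees only the altered features. Hutton, Melrod and Shao recently showed that for accept/reject decisions this loss of information is free. A randomized learner has regret $O(\sqrt{T\log n})$ against $n$ hypotheses on every manipulation graph, as if nobody manipulated.

We determine when manipulation is free and what it costs otherwise. For every finite set of ranked decisions and every loss that distinguishes them, the minimax regret over graphs of degree $\Delta$ and classes of size $n\ge\Delta^3$ is one of
$$0,\qquad \Theta\big(\sqrt{T\log n}\big),\qquad \Theta\big(\min\{\Delta\sqrt{T\log n},\ T^{2/3}\log^{1/3}n\}\big).$$
The third rate occurs exactly when the decisions cannot be monotonically rounded to two without increasing the loss. This includes three-class classification and classification with a cheap abstention. The same rate governs binary classification when only accepted agents' labels are observed, as in lending.

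The $\Delta\sqrt{T\log n}$ upper bound is attained by a proper learner. It holds for every known response model, including costs, heterogeneous preferences and noisy responses. The lower bounds hold for all learners against an oblivious adversary.

## 1 Introduction

A published decision rule changes the data it is applied to. Borrowers rearrange their finances to reach a better interest rate, and applicants tailor their records to the criteria of a scholarship. Strategic classification (Hardt et al., 2016) studies learning under such responses. In its online form (Ahmadi et al., 2023), a known *manipulation graph* specifies which features each agent can present. The learner observes only the presented features, so it generally cannot tell how another hypothesis would have treated the same agent.

Hutton et al. (2026) proved that this obstacle has no effect on the worst-case agnostic regret in binary classification. They use the fact that a rejected agent has no reason to move. Every rejection therefore exposes the agent's true features, and these rounds carry enough information to achieve the non-strategic rate $O(\sqrt{T\log n})$.

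Many applications lack this structure. A lender offers several rates, and an agent who receives the middle one may well have moved to get it. Even with a single rate, the lender never learns whether a rejected applicant would have repaid. We first ask how far the phenomenon extends:

> **For which decision problems is manipulation free?**

When it is not free, one would hope to pay only for the agents' power to manipulate, which is usually measured by the degree $\Delta$ of the graph. Existing methods give no such guarantee. They lose the $\sqrt T$ rate, or they scale polynomially with the number of hypotheses or agent types. Our second question is:

> **What is the price of manipulation as a function of the degree?**

We answer both questions up to constant factors. Apart from problems in which one decision is always best, manipulation is free exactly when the loss is *essentially binary*, a condition given by finitely many linear programs. All other losses pay the same price: the regret is multiplied by $\Delta$ until it reaches $T^{2/3}\log^{1/3}n$. No loss has an intermediate price such as $\log\Delta$ or $\sqrt\Delta$. Binary classification pays the full price as well if the labels of rejected agents are hidden, although hidden labels and manipulation are each free on their own.

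The upper bound uses an estimator that never needs to identify an agent's true features. For the lower bound, we hide $\Theta(\Delta^2)$ independent bandit arms in a graph of degree $\Delta$. We then show that every loss that is not essentially binary can force an arbitrary learner to play these arms.

### 1.1 Related work

**Online strategic classification.** Ahmadi et al. (2023) gave randomized regret bounds of $\tilde O(T^{3/4}\log^{1/4}n)$ and $O(\sqrt{Tn\log n})$. Cohen et al. (2024) and Ahmadi et al. (2024) studied deterministic learners and infinite classes. The closest work is Hutton et al. (2026). Our upper bound for essentially binary losses is their estimator applied after rounding, and our lower bound builds on their idea of adding agents that punish improper classifiers. All of these papers treat two decisions with fully observed labels.

**Richer decisions and preferences.** Sundaram et al. (2021) allow heterogeneous preferences in the PAC setting. Huang et al. (2026) study incentives under multi-stage classifiers that may abstain. Ashkezari and Ben-David (2026) give multiclass mistake bounds for agents who truly improve.

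**One-sided labels.** Without manipulation, observing labels only upon acceptance is apple tasting (Helmbold et al., 2000), where regret $O(\sqrt{T\log n})$ is achievable (Raman et al., 2024). Harris et al. (2023) combined this feedback with strategic agents in a linear model and suggested that the two difficulties can amplify each other. Theorem 5 quantifies this amplification for manipulation graphs.

**Partial feedback.** Our main theorem is in the spirit of the classification of partial monitoring games (Bartók et al., 2014), but it classifies losses by their worst graph and class. Linear loss estimators are standard in Stackelberg games (Balcan et al., 2015, 2025), with bounds polynomial in the number of agent types. That number may be infinite here. For bandits with expert advice, Chase et al. (2025) obtain the tight logarithmic factor using an adaptive adversary. We obtain the corresponding factor by a list-decoding argument.

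**Techniques.** Our estimator combines optimistic bias (Kocák et al., 2014; Neu, 2015), resampling (Neu and Olkhovskaya, 2020), and the leave-one-out leverage argument of Forster and Warmuth (2002). Enforcing consistency along an expander goes back to Papadimitriou and Yannakakis (1991). Lemma 15 is in the spirit of duality arguments for valued constraint satisfaction (Thapper and Živný, 2016).

## 2 Model

### 2.1 Strategic classification

Let $\mathcal X$ be a feature space, $\mathcal Y$ a finite label set, and $\mathcal A=\{1,\dots,K\}$ a set of decisions. Agents prefer larger decisions. The learner has a loss $\ell:\mathcal A\times\mathcal Y\to[0,1]$. We assume throughout that the vectors $\ell(a,\cdot)$ are distinct. A classifier is a map $f:\mathcal X\to\mathcal A$, and $\mathcal H$ is a class of at most $n$ classifiers, where $n\ge2$. Logarithms are natural.

The manipulation graph $G$ is a directed graph on $\mathcal X$, with closed out- and in-neighborhoods $N[x]$ and $N^-[x]$. It has *degree at most $\Delta$* if all these sets have at most $\Delta$ elements. A tie-breaking order on the vertices is part of $G$.

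**Definition 1 (Best responses).** Under $f$, an agent with features $x$ receives the decision $\tilde f(x):=\max_{z\in N[x]}f(z)$. It reports $x$ if $f(x)=\tilde f(x)$. Otherwise it reports the first maximizer in the tie-breaking order.

**Definition 2 (Strategic loss).** The loss of $f$ on the agent $(x,y)$ is $\ell^{\rm str}(f,(x,y)):=\ell(\tilde f(x),y)$.

For $K=2$ and the zero-one loss, this is the model of Hutton et al. (2026).

### 2.2 Online learning with strategic agents

The learner knows $G$, $\mathcal H$, $\ell$ and the horizon $T$.

> **Protocol 1.** For $t=1,\dots,T$:
> 1. The learner announces a distribution over classifiers.
> 2. The adversary chooses an agent $(x_t,y_t)$.
> 3. The learner draws $f_t$ from its distribution and publishes it.
> 4. The agent reports its best response $z_t$.
> 5. The learner sees $(z_t,y_t)$ and pays $\ell(f_t(z_t),y_t)$.

A learner is *proper* if $f_t\in\mathcal H$ always. The regret is
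$$\mathfrak R_T=\sum_{t=1}^T\ell^{\rm str}(f_t,(x_t,y_t))-\min_{h\in\mathcal H}\sum_{t=1}^T\ell^{\rm str}(h,(x_t,y_t)).$$
We study
$$\mathfrak R^*_\ell(T,n,\Delta):=\sup_{G,\mathcal H}\ \inf_{\text{learner}}\ \sup_{\text{adversary}}\ \mathbb E[\mathfrak R_T],$$
where $G$ has degree at most $\Delta$ and $|\mathcal H|\le n$.

We also consider binary classification with *one-sided labels*. Here the decisions are reject and accept, $\mathcal Y=\{\pm1\}$, the loss is zero-one, and $y_t$ is shown only if the agent is accepted.

## 3 Overview of Results

### 3.1 The minimax regret

**Definition 3.** A decision $b$ is *dominant* if $\ell(b,y)\le\ell(a,y)$ for all $a,y$. The loss is *essentially binary* if there are decisions $b\le b'$ and a nondecreasing $\alpha:\mathcal A\to[0,1]$ such that
$$\ell(a,y)\ \ge\ (1-\alpha(a))\,\ell(b,y)+\alpha(a)\,\ell(b',y)\qquad\text{for all }a,y.$$

A loss with a dominant decision is essentially binary, with $b=b'$. Our main result is the following.

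**Theorem 4.** *Let $\Delta\ge2$, $n\ge\Delta^3$ and $T\ge\log n$.*

1. *If some decision is dominant, then $\mathfrak R^*_\ell(T,n,\Delta)=0$.*
2. *If no decision is dominant and $\ell$ is essentially binary, then $\mathfrak R^*_\ell(T,n,\Delta)=\Theta(\sqrt{T\log n})$.*
3. *If $\ell$ is not essentially binary, then*
$$\mathfrak R^*_\ell(T,n,\Delta)=\Theta\Big(\min\big\{\Delta\sqrt{T\log n},\ T^{2/3}\log^{1/3}n\big\}\Big).$$

*The constants in the upper bounds are absolute. Those in the lower bounds depend only on $\ell$.*

Some lower bound on $n$ is needed, because treating the hypotheses as bandit arms gives regret $O(\sqrt{Tn\log n})$ at any degree.

If three decisions are each uniquely optimal for some label distribution, the loss falls in case 3. This covers the zero-one, absolute and squared losses on $\mathcal Y=\mathcal A$ with $K\ge3$.

The agents' ranking also matters. Add to binary classification an abstention with constant loss $c\in(0,1)$. If agents rank it between rejection and acceptance, manipulation is free exactly when $c\ge1/2$. If they rank it below rejection, manipulation is never free.

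**Theorem 5.** *In the same range of parameters, binary classification with one-sided labels has minimax regret $\Theta(\min\{\Delta\sqrt{T\log n},\ T^{2/3}\log^{1/3}n\})$.*

### 3.2 Upper Bounds

We prove the degree-dependent bound in a more general setting. A *response model* consists of types $\theta$, signals $\sigma$ and, for each $h\in\mathcal H$, known probabilities $P_h(\sigma\mid\theta)$ and known losses $\lambda_h(\sigma)\in[0,1]$. The adversary chooses a type. A learner who plays $h$ sees only $\sigma\sim P_h(\cdot\mid\theta)$. Regret is measured with the losses $\sum_\sigma P_h(\sigma\mid\theta)\lambda_h(\sigma)$. Call $\theta$ and $\sigma$ *compatible* if $P_h(\sigma\mid\theta)>0$ for some $h$.

**Theorem 6.** *Suppose each type is compatible with at most $\Delta_+$ signals, and each signal with at most $\Delta_-$ types. Then Algorithm 1 is proper and has expected regret at most $7\sqrt{\Delta_+\Delta_-T\log n}$ against every adaptive adversary.*

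Protocol 1 has types $(x,y)$ and signals $(z,y)$, so the bound is $7\Delta\sqrt{T\log n}$. It is unchanged if agents choose within $N[x]$ by any other known rule. They may weigh costs, have preferences that depend on $(x,y)$, or randomize. The bound does not depend on $K$, $|\mathcal Y|$ or $|\mathcal X|$. In particular, the $\Omega(\min\{n,T\})$ cost of proper learning found by Hutton et al. (2026) disappears on graphs of bounded degree.

**The estimator.** For a signal $\sigma$, let $v_h^\sigma$ be the row vector of probabilities $P_h(\sigma\mid\theta')$ over the types $\theta'$ compatible with $\sigma$. It has at most $\Delta_-$ coordinates. A large sample of hypotheses therefore satisfies many linear relations, and these relations hold whichever type is present. We use them to transfer the observation from the hypothesis played to all the others.

> **Algorithm 1: Leverage-Hedge.** Set $s=\lceil\sqrt{3\Delta_+\Delta_-T/(2\log n)}\rceil$ and $w_1\equiv1$. For $t=1,\dots,T$:
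> 1. Announce $p_t\propto w_t$.
> 2. Draw $g_1,\dots,g_s$ independently from $p_t$. Play $g_1$ and observe $\sigma_t$.
> 3. For each $g\in\mathcal H$, form the matrix with rows $v_g^{\sigma_t},v_{g_1}^{\sigma_t},\dots,v_{g_s}^{\sigma_t}$, indexed $0,\dots,s$. Let $\Pi^{g,\sigma_t}$ be the orthogonal projection of $\mathbb R^{s+1}$ onto its column space.
> 4. Set $\xi_t(g)=\lambda_g(\sigma_t)\,\Pi^{g,\sigma_t}_{01}$ and $w_{t+1}(g)=w_t(g)/(1+\xi_t(g))$.

**Proof (sketch).** The projection fixes the column of the true type. By symmetry among the samples, $s\xi_t(g)$ estimates the loss of $g$ with each signal's contribution multiplied by $1-\Pi_{00}$. The estimate is therefore optimistic. For $g\sim p_t$, all $s+1$ rows are exchangeable, so $\mathbb E\,\Pi_{00}\le\Delta_-/(s+1)$. This bound controls both the bias and the variance. Summing over the agent's possible signals contributes the factor $\Delta_+$.

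The other two upper bounds do not involve the degree.

**Theorem 7.** *Let $T\ge\log n$. On every graph, and against adaptive adversaries:*

1. *Expected regret $5T^{2/3}\log^{1/3}n$ is achievable for every loss, and also with one-sided labels.*
2. *Expected regret $6\sqrt{T\log n}$ is achievable in Protocol 1 for every essentially binary loss.*

**Corollary 8.** *If $\mathcal H$ has multiclass Littlestone dimension $d\ge1$, the upper bounds of Theorems 4 and 5 hold with $\log n$ replaced by $d\log(2TK\Delta)$.*

The proofs are in Appendix A.

### 3.3 Lower Bounds

**Theorem 9.** *Suppose that $\ell$ is not essentially binary, or that labels are one-sided. For $\Delta\ge2$, $n\ge\Delta^3$ and $T\ge\log n$, there are a finite undirected graph of degree at most $\Delta$ and a class of size at most $n$ on which every learner has expected regret*
$$\Omega\big(\min\{\Delta\sqrt{T\log n},\ T^{2/3}\log^{1/3}n\}\big)$$
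*against some oblivious adversary.*

**Construction.** Fix three decisions $a_1<a_2<a_3$, to be supplied by Lemma 15. Let $U=\mathbb F_2^q$ and $m=2^q-1\ge3$. Identify $[m]$ with the nonzero vectors of $U$, and put $\chi_j(u)=(-1)^{\langle j,u\rangle}$. Let $W=\{\pm1\}^m$. For $j\in[m]$, define two involutions of $W$: the map $\tau_j^1$ negates every coordinate, and $\tau_j^2$ negates every coordinate except the $j$th.

The graph has an *origin* for each $(u,w)\in U\times W$. For each *side* $e\in\{1,2\}$, index $j\in[m]$ and pair $\{w,\tau_j^ew\}$, it has two *targets*, $\mathrm{mid}_j^e(w)$ and $\mathrm{top}_j^e(w)$. Thus $w$ and $\tau_j^ew$ name the same two targets. The origin $(u,w)$ is joined to

- $\mathrm{top}^1_j(w)$ for every $j$ with $\chi_j(u)=1$;
- $\mathrm{top}^2_k(w)$ for every $k$ with $w_k=1$;
- $\mathrm{mid}^2_k(w)$ for every $k$.

Ties are broken in favor of side 1. For $j,k\in[m]$, the classifier $h^{j,k}$ activates index $j$ on side 1 and index $k$ on side 2. It gives $a_2$ to the activated mid targets, $a_3$ to the activated top targets, and $a_1$ to all other targets and to all origins.

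**Adversary for proper learners.** Tilt the uniform distribution on origins by the factor $1+\varepsilon\chi_j(u)w_k$. Under $h^{j,k}$, an origin receives $a_2$ if $\chi_j(u)=w_k=-1$, and $a_3$ otherwise. With a suitable label, the tilt gives $h^{j,k}$ an advantage of order $\varepsilon$. Under every other $h^{j',k'}$, the origins that share a report cancel the tilt exactly. The learner thus faces $m^2$ bandit arms in a graph of degree $O(m)$.

**Adversary for all learners.** An improper classifier could break these cancellations, so we add *guard* agents that penalize it. By duality, a loss that is not essentially binary has a chain of at least three decisions that guards can enforce. From this chain we build local tests that exactly one index is active, and we place them along an expander. A classifier then pays a penalty proportional to the mass of agents it treats differently from some $h^{j,k}$.

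**Proof (sketch).** Detecting the tilt takes about $m^2/\varepsilon^2$ nearly proper rounds, or a total penalty of about $1/\varepsilon^2$. Failing to detect it costs about $\varepsilon T$. This gives $\min\{m\sqrt T,T^{2/3}\}$. To gain the factor $\log n$ in both detection costs, we use many copies of the graph and let the $n$ hypotheses choose their arms according to a list-decodable code. Appendix B gives the details.

## Appendix A. Proofs of Section 3.2

### A.1 The weight update

All three algorithms use $w_1\equiv1$, $w_{t+1}(g)=w_t(g)/(1+\xi_t(g))$ and $p_t=w_t/W_t$, where $W_t=\sum_gw_t(g)$. Write $\mathbb E_t$ for expectation conditional on the past and on the agent of round $t$.

**Lemma 10.** *Let $\eta>0$, and let $d_t\in[-1,1]^{\mathcal H}$ be determined by the past and the agent of round $t$. Suppose that $\xi_t(g)$ is bounded, that $\xi_t(g)\ge-1/2$, and that*
$$\mathbb E_t\,\xi_t(g)\le\eta d_t(g)\ \text{ for all }g,\qquad \mathbb E_t\langle p_t,\ \eta d_t-\xi_t+2\xi_t^2\rangle\le\eta^2V.$$
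*Then*
$$\mathbb E\Big[\sum_t\langle p_t,d_t\rangle-\min_g\sum_td_t(g)\Big]\le\frac{2\log n}\eta+\eta VT.$$

*Proof.* For $\xi\ge-1/2$ we have $1/(1+\xi)\le1-\xi+2\xi^2$. Hence $\log(W_{t+1}/W_t)\le\langle p_t,-\xi_t+2\xi_t^2\rangle$, and the second condition gives
$$\mathbb E\log W_{T+1}\le\log n-\eta\,\mathbb E\sum_t\langle p_t,d_t\rangle+\eta^2VT.$$

Let $Z(g)=\prod_t(1+\xi_t(g))\exp(-\eta d_t(g))$. By the first condition, each factor has conditional mean at most $1$, so $\mathbb EZ(g)\le1$. For the best $g^*$ in hindsight,
$$W_{T+1}\ge w_{T+1}(g^*)\ge\frac{\exp(-\eta\sum_td_t(g^*))}{\sum_gZ(g)}.$$
Jensen's inequality gives $\mathbb E\log W_{T+1}\ge-\eta\,\mathbb E\sum_td_t(g^*)-\log n$. Combining the two bounds proves the lemma. ∎

### A.2 Proof of Theorem 6

Assume $T\ge\log n$, since otherwise the bound exceeds $T$. Fix a round with type $\theta$. Set $\eta=1/s$ and $d_t(g)=\sum_\sigma P_g(\sigma\mid\theta)\lambda_g(\sigma)$. All sums over $\sigma$ range over the at most $\Delta_+$ signals compatible with $\theta$. For each such $\sigma$, define $\Pi^{g,\sigma}$ from $g_1,\dots,g_s$ as in Algorithm 1.

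**Step 1: range.** An orthogonal projection satisfies
$$\sum_{i\ge1}\Pi_{0i}^2=\Pi_{00}-\Pi_{00}^2\le\min\{1/4,\ \Pi_{00}\}.\tag{1}$$
Thus $|\xi_t(g)|\le1/2$.

**Step 2: optimism.** The projection fixes the column indexed by $\theta$. Row $0$ of this identity reads
$$\sum_{i\ge1}\Pi^{g,\sigma}_{0i}P_{g_i}(\sigma\mid\theta)=(1-\Pi^{g,\sigma}_{00})P_g(\sigma\mid\theta).$$
The $s$ terms on the left have equal expectations. Given the samples, $\sigma_t$ has law $P_{g_1}(\cdot\mid\theta)$. Therefore
$$\begin{aligned}\mathbb E_t\,\xi_t(g)&=\sum_\sigma\lambda_g(\sigma)\,\mathbb E_t\big[\Pi^{g,\sigma}_{01}P_{g_1}(\sigma\mid\theta)\big]\\&=\eta\sum_\sigma\lambda_g(\sigma)P_g(\sigma\mid\theta)\big(1-\mathbb E_t\Pi_{00}^{g,\sigma}\big)\ \le\ \eta d_t(g).\end{aligned}\tag{2}$$

**Step 3: bias and variance.** By (2), the bias $\eta d_t(g)-\mathbb E_t\xi_t(g)$ is at most $\eta\sum_\sigma\mathbb E_t\Pi_{00}^{g,\sigma}$. By (1) and symmetry,
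$$\mathbb E_t\,\xi_t(g)^2\le\sum_\sigma\mathbb E_t(\Pi_{01}^{g,\sigma})^2\le\eta\sum_\sigma\mathbb E_t\Pi_{00}^{g,\sigma}.$$
If $g$ is an independent draw from $p_t$, then for each fixed $\sigma$ the $s+1$ rows are exchangeable. The trace of the projection equals its rank, which is at most $\Delta_-$. Hence
$$\sum_gp_t(g)\,\mathbb E_t\Pi_{00}^{g,\sigma}\le\frac{\Delta_-}{s+1}\le\eta\Delta_-.$$

Lemma 10 now applies with $V=3\Delta_+\Delta_-$. The expected regret is at most
$$2s\log n+\frac{3\Delta_+\Delta_-T}s\le2\sqrt{6\Delta_+\Delta_-T\log n}+2\log n\le7\sqrt{\Delta_+\Delta_-T\log n}.\qquad∎$$

### A.3 Proof of Theorem 7

**Part 1.** This is label-efficient prediction (Cesa-Bianchi et al., 2005). Put $\rho=(\log n/T)^{1/3}$, $\eta=\rho^2$ and $d_t(g)=\ell^{\rm str}(g,(x_t,y_t))$.

With probability $\rho$, play the constant classifier $K$. This reveals $(x_t,y_t)$, even with one-sided labels, and we set $\xi_t=\eta d_t/\rho$. Otherwise play a draw from $p_t$ and set $\xi_t=0$. Lemma 10 applies with $V=2/\rho$. Adding the cost of exploration, the regret is at most
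$$\frac{2\log n}{\eta}+\frac{2\eta T}{\rho}+\rho T=5\rho T.$$

**Part 2.** If $b=b'$, then $b$ is dominant and we always play it. Assume $b<b'$, and put $\rho=2\eta=\sqrt{\log n/T}$.

In each round, draw a fresh $\omega$ uniformly from $(0,1)$. Let $\phi(a)=b'$ if $\alpha(a)\ge\omega$, and $\phi(a)=b$ otherwise. With probability $\rho$, play the constant $b'$. Otherwise draw $h\sim p_t$ and play $\phi\circ h$. Since $\phi$ is nondecreasing, the agent then receives $\phi(\tilde h(x_t))$.

Define
$$D=\ell(b,y_t)-\ell(b',y_t),\qquad R=\{g:\phi(\tilde g(x_t))=b\},\qquad d_t(g)=(1-\alpha(\tilde g(x_t)))D.$$
Following Hutton et al. (2026), call the round *revealing* if the learner chose the constant or the agent received $b$. In either case $z_t=x_t$. Given $\omega$, the round is revealing with probability $\varrho=\rho+(1-\rho)p_t(R)$. On revealing rounds set $\xi_t(g)=\eta D\,\mathbf 1\{g\in R\}/\varrho$. On other rounds set $\xi_t=0$.

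Then $|\xi_t|\le\eta/\rho=1/2$ and $\mathbb E_t\xi_t=\eta d_t$. Since $p_t(R)\le\varrho$, we also have $\mathbb E_t\langle p_t,\xi_t^2\rangle\le\eta^2$. So Lemma 10 applies with $V=2$.

The learner's expected loss in the round is $\ell(b',y_t)+(1-\rho)\langle p_t,d_t\rangle$. By Definition 3, the loss of $g$ is at least $\ell(b',y_t)+d_t(g)$. The regret is therefore at most
$$\frac{2\log n}{\eta}+2\eta T+\rho T=6\sqrt{T\log n}.\qquad∎$$

### A.4 The upper bounds of Theorems 4 and 5

A constant dominant decision has regret at most $0$, and no learner does better against a class containing it. This proves case 1 of Theorem 4. The upper bounds in cases 2 and 3 follow from Theorems 6 and 7.

For one-sided labels, use the signal $(z,y)$ upon acceptance and $(x,\bot)$ upon rejection. Then $\Delta_+\le\Delta+1$ and $\Delta_-\le\Delta$. Set $\lambda=(1-y)/2$ upon acceptance and $\lambda=1/2$ upon rejection. In both cases the zero-one loss equals $2\lambda-(1-y)/2$, and the second term does not depend on the classifier. The regret is thus twice the regret for $\lambda$, which Theorem 6 bounds by $O(\Delta\sqrt{T\log n})$. Theorem 7 supplies the other term of the minimum. ∎

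### A.5 Proof of Corollary 8

We adapt the experts of Ben-David et al. (2009). The proofs above remain valid if each $g$ is an expert whose classifier in round $t$ is determined by earlier observations. The multiclass Standard Optimal Algorithm (SOA) makes at most $d$ mistakes on any sequence labeled by a member of $\mathcal H$ (Daniely et al., 2015).

After round $t$, the learner knows the set $B_t=\bigcup_{x\in N^-[z_t]}N[x]$. It contains $N[x_t]$ and has at most $\Delta^2$ elements. An expert is specified by at most $d$ rounds, with a position in $[\Delta^2]$ and a decision for each. The expert plays the current classifier of its own copy of SOA. After each specified round, it feeds that copy the vertex of $B_t$ in the specified position, if there is one, labeled by the specified decision. There are at most $(1+TK\Delta^2)^d$ experts.

For every $h\in\mathcal H$ and every history, some expert corrects one disagreement with $h$ on $B_t$ whenever one exists. This happens at most $d$ times, and in all other rounds the expert has the same loss as $h$. Running our algorithms on the experts gives the claim, since the additive $d$ is absorbed in the bounds. ∎

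## Appendix B. Proofs of Section 3.3

### B.1 Proof of Theorem 9

Consider a finite graph, classifiers $h^1,\dots,h^M$, a distribution $\mu$ on agents, and functions $\delta_1,\dots,\delta_M$ from agents to $[-1,1]$ with $\mu$-mean zero. Let $o_f$ be the learner's observation under $f$, viewed as a function of the agent. Define
$$\bar\ell(f)=\mathbb E_\mu\,\ell^{\rm str}(f,\cdot),\qquad J_i(f)=\mathbb E_\mu[\delta_i\,\ell^{\rm str}(f,\cdot)],\qquad I_i(f)=\mathbb E_\mu\big[(\mathbb E_\mu[\delta_i\mid o_f])^2\big].$$
Under the tilted distribution $(1+\varepsilon\delta_i)\mu$, the expected loss of $f$ is $\bar\ell(f)+\varepsilon J_i(f)$. The $\chi^2$-divergence of the tilted law of $o_f$ from its untilted law is $\varepsilon^2I_i(f)$.

**Definition 11.** For $\kappa\in(0,1]$, this instance is *$(M,\kappa)$-hard* if there is a number $\bar\ell_0$ such that:

- **(H1)** $\bar\ell(h^i)=\bar\ell_0$ and $J_i(h^i)=-\kappa$ for every $i$.
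- **(H2)** For every classifier $f$ there are $\iota(f)\in[M]$ and $\beta(f)\ge0$ such that $\bar\ell(f)\ge\bar\ell_0+\beta(f)$ and, for every $i$,
$$J_i(f)\ge-\kappa\mathbf 1\{i=\iota(f)\}-\beta(f),\qquad I_i(f)\le\mathbf 1\{i=\iota(f)\}+2\beta(f).$$

The theorem follows from three lemmas.

**Lemma 12.** *There is an absolute constant $M_0$ with the following property. Given an $(M,\kappa)$-hard instance with $M\ge M_0$, and given $n\ge M^{3/2}$ and $T\ge12\log n$, there is a class of size at most $n$ on finitely many disjoint copies of its graph such that every learner has expected regret at least*
$$\frac\kappa{60}\min\big\{\sqrt{MT\log n},\ T^{2/3}\log^{1/3}n\big\}$$
*against some oblivious adversary.*

**Lemma 13.** *In either setting of Theorem 9, there is $\kappa>0$, depending only on $\ell$, such that for every $m=2^q-1\ge3$ there is an $(m^2,\kappa)$-hard instance on an undirected graph of degree at most $20(K+4)m$.*

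**Lemma 14.** *If no decision is dominant and $T\ge\log n$, there is a class of size at most $n$ on a finite edgeless graph on which an oblivious adversary forces expected regret $\Omega(\sqrt{T\log n})$, even when all labels are shown.*

Lemma 14 is also the lower bound in case 2 of Theorem 4.

*Proof of Theorem 9.* Take the largest $m=2^q-1$ with $20(K+4)m\le\Delta$. If $m^2\ge\max\{M_0,9\}$ and $T\ge12\log n$, apply Lemmas 12 and 13 with $M=m^2$. Here $m=\Omega(\Delta/K)$ and $n\ge\Delta^3\ge M^{3/2}$, as required. Otherwise $\Delta=O(K)$ or $T=O(\log n)$. The claimed bound is then $O(\sqrt{T\log n})$, with a constant depending only on $\ell$, and Lemma 14 applies. ∎

### B.2 Proof of Lemma 12

Set
$$A=\Big\lceil\frac{8T}M+2\log n\Big\rceil,\qquad L=\lceil M\log M\rceil,\qquad\varepsilon=\frac1{15}\min\Big\{\sqrt{\frac{M\log n}T},\ \Big(\frac{\log n}T\Big)^{1/3}\Big\}.$$
For $M_0$ large enough, we have $A\le8T/M+3\log n\le T/2$, $L\le n^{3/4}$ and $\log2\le\frac1{16}\log n$. Also $\varepsilon\le1/15$.

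**Step 1: a code.** Draw $\pi_1,\dots,\pi_n\in[M]^T$ independently and uniformly. A fixed word agrees with $\pi_g$ in at least $A$ positions with probability at most
$$\binom TAM^{-A}\le\Big(\frac{\mathrm eT}{AM}\Big)^A\le\mathrm e^{-A}.$$
The probability that some word does so with $L$ of the codewords is at most $M^Tn^L\mathrm e^{-AL}\le M^T\mathrm e^{-AL/2}<1$. Fix codewords for which no word does.

**Step 2: the adversaries.** Take one copy of the graph for each $v\in[M]^n$. Hypothesis $g\in[n]$ acts as $h^{v_g}$ on copy $v$. The agent of round $t$ is placed in copy $(\pi_1(t),\dots,\pi_n(t))$. Under $\mathbb P_0$ it is drawn from $\mu$, and under $\mathbb P_g$ it is drawn from $(1+\varepsilon\delta_{\pi_g(t)})\mu$. The draws are independent across rounds and independent of the learner's random seed.

Apply (H2) to the restriction of $f_t$ to the copy used in round $t$, and call the resulting values $\iota_t$ and $\beta_t$. Comparing the learner with hypothesis $g$ gives
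$$\mathbb E_g[\mathfrak R_T]\ge\mathbb E_g\sum_{t=1}^T\Big((1-\varepsilon)\beta_t+\kappa\varepsilon\,\mathbf 1\{\iota_t\ne\pi_g(t)\}\Big).\tag{3}$$

**Step 3: change of measure.** For a given $g$, call round $t$ *counted* if
$$\sum_{t'\le t}\beta_{t'}\le\varepsilon T\qquad\text{and}\qquad\sum_{t'\le t}\mathbf 1\{\iota_{t'}=\pi_g(t')\}\le A.$$
The counted rounds form an initial segment. Whether round $t$ is counted is determined by the seed and the earlier observations. Let $E_g$ be the event that $\iota_t=\pi_g(t)$ in $A$ counted rounds. By Step 1, fewer than $L$ of the events $E_g$ can occur together. Fix $g$ with $\mathbb P_0(E_g)\le L/n\le n^{-1/4}$.

Let $\mathsf{KL}$ be the divergence of $\mathbb P_g$ from $\mathbb P_0$, restricted to the seed and the observations of counted rounds. KL divergence is at most $\chi^2$-divergence, so the chain rule and (H2) give
$$\mathsf{KL}\le\varepsilon^2(A+2\varepsilon T)\le\frac{8\varepsilon^2T}M+3\varepsilon^2\log n+2\varepsilon^3T\le\frac{13}{225}\log n\le\frac{\log n}{16}.$$
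These data determine $E_g$. By data processing,
$$\mathbb P_g(E_g)\log\frac1{\mathbb P_0(E_g)}\le\mathsf{KL}+\log2\le\frac{\log n}8.$$
Hence $\mathbb P_g(E_g)\le1/2$.

**Step 4: conclusion.** If $E_g$ fails, then either $\sum_t\beta_t>\varepsilon T$, or $\iota_t=\pi_g(t)$ in fewer than $A\le T/2$ rounds. In both cases the sum in (3) is at least $\kappa\varepsilon T/2$. The sum is always nonnegative, so $\mathbb E_g[\mathfrak R_T]\ge\kappa\varepsilon T/4$. ∎

### B.3 Proof of Lemma 13

We first treat a loss that is not essentially binary. Step 6 gives the changes for one-sided labels.

**Step 1: a chain of decisions that can be enforced.**

**Lemma 15.** *There are $r\ge3$, decisions $a_1<\dots<a_r$, a number $\gamma\in(0,1]$, and nonnegative measures $\nu_1,\dots,\nu_r$ on $\mathcal Y$ of combined mass $1$ with the following property. Writing $\psi_i(c)=\sum_y\nu_i(y)\ell(c,y)$, every nondecreasing sequence of decisions $(c_1,\dots,c_r)\ne(a_1,\dots,a_r)$ satisfies*
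$$\sum_i\psi_i(c_i)\ge\sum_i\psi_i(a_i)+\gamma.$$

*Proof.* The loss vectors are distinct, so label distributions with a unique optimal decision are dense. If all of them had the same optimal decision, it would be dominant by continuity. Hence there are decisions $b<b'$ that are uniquely optimal for some label distributions $Q_b$ and $Q_{b'}$.

For a measure $\nu$ on $\mathcal A\times\mathcal Y$ and a map $\phi:\mathcal A\to\mathcal A$, put $F_\nu(\phi)=\sum_{a,y}\nu(a,y)\ell(\phi(a),y)$. Let $\Phi$ be the set of nondecreasing maps into $\{b,b'\}$. No distribution on $\Phi$ satisfies $\mathbb E\,\ell(\phi(a),y)\le\ell(a,y)$ for all $a,y$, since $\alpha(a)=\Pr[\phi(a)=b']$ would then satisfy Definition 3. By the minimax theorem, some probability measure $\nu$ has $F_\nu(\phi)>F_\nu(\mathrm{id})$ for every $\phi\in\Phi$.

Add to $\nu$ a large multiple of $Q_b$ on $\{b\}\times\mathcal Y$ and of $Q_{b'}$ on $\{b'\}\times\mathcal Y$. The identity minimizes the added terms, so the strict inequalities persist. For a large enough multiple, they also hold for every map that moves $b$ or $b'$.

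Distinct maps give distinct linear functions of $\nu$. A small perturbation of $\nu$ therefore makes all the values $F_\nu(\phi)$ distinct while preserving the strict inequalities. Normalize $\nu$ to have mass $1$.

Let $\phi^*$ be the unique minimizer of $F_\nu$ among nondecreasing maps. Since $F_\nu(\phi^*)\le F_\nu(\mathrm{id})$, the map $\phi^*$ fixes $b$ and $b'$ and is not in $\Phi$. Its range $a_1<\dots<a_r$ thus has $r\ge3$. Put $\nu_i(y)=\sum_{a:\phi^*(a)=a_i}\nu(a,y)$. Replacing each value $a_i$ of $\phi^*$ by $c_i$ gives a different nondecreasing map, whose value under $F_\nu$ is $\sum_i\psi_i(c_i)$. Take $\gamma$ to be the smallest of the finitely many gaps. ∎

**Step 2: tests.** Write $f(S)=\max_{v\in S}f(v)$, with $f(\emptyset)=0$. A *test* on vertex sets $(S_1,S_2,S,S')$ adds a clique $Q$ of $r+4$ new *guards* and new *anchors* $z_4,\dots,z_r$. Put $S_3=S\cup S'$, and $S_i=\{z_i\}$ for $i\ge4$. The guards are as follows.

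- For $i\in[r]$, the $i$th *main* guard is joined to $S_1\cup\dots\cup S_i$ and carries the label measure $\nu_i$.
- For each of $X=S$ and $X=S'$, and for $i\in\{1,2\}$, an *auxiliary* guard is joined to $S_1\cup\dots\cup S_i\cup X$ and carries the measure $\frac\gamma4\nu_i$.

The *cost* of $f$ is its strategic loss summed over the guards against these measures. We say that $f$ *passes* if
$$f(Q\cup S_1)=a_1,\qquad f(S_i)=a_i\ \ (2\le i\le r),\qquad\min\{f(S),f(S')\}\le a_1.\tag{4}$$

**Lemma 16.** *All passing classifiers have the same cost $\Lambda$. Every other classifier has cost at least $\Lambda+\gamma^2/4$.*

*Proof.* Let $\Psi(c)=\psi_1(c)+\psi_2(\max\{c,a_2\})$, which lies in $[0,1]$. Set
$$\Lambda=\sum_i\psi_i(a_i)+\frac\gamma4\big(\Psi(a_1)+\Psi(a_3)\big).$$
The main guards receive the nondecreasing decisions $c_i=f(Q\cup S_1\cup\dots\cup S_i)$. These equal $(a_1,\dots,a_r)$ exactly when the first two conditions in (4) hold. If they do not, Lemma 15 shows that the cost is at least $\sum_i\psi_i(a_i)+\gamma\ge\Lambda+\gamma/2$.

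Suppose they do hold. The auxiliary guards for $X$ cost $\frac\gamma4\Psi(c_X)$, where $c_X=\max\{a_1,f(X)\}\le a_3$. One of $c_S,c_{S'}$ equals $a_3$. The other equals $a_1$ exactly when $f$ passes. For $a_1<c\le a_3$, Lemma 15 applied to $(c,\max\{c,a_2\},a_3,\dots,a_r)$ gives $\Psi(c)\ge\Psi(a_1)+\gamma$. ∎

The guards of a test have total mass at most $2$. After normalizing them to a distribution on agents, failing the test therefore raises the expected loss by at least $\gamma^2/8$.

**Step 3: the instance.** There is an absolute constant $c_0>0$ such that, for every even $N\ge4$, some $3$-regular graph on $N$ vertices has at least $c_0|Z|$ edges leaving each set $Z$ of size at most $N/2$ (Bollobás, 1988; for bounded $N$, any connected cubic graph suffices). Fix such a graph on $W$. Call an ordered pair $(w,w')$ a *link* if $w=w'$ or the two are adjacent in this graph. There are $4|W|$ links.

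Add three families of tests to the construction of Section 3.3.

- **Family 0.** For each $w$, add the test $(U\times\{w\},\{z_2\},\{z_3\},\emptyset)$, where $z_2$ and $z_3$ are new anchors.
- **Family $e\in\{1,2\}$.** For each link $(w,w')$ and each $u\in U$, add the test $(\emptyset,\{\mathrm{mid}_j^e(w):j\in[m]\},S_+,S_-)$. Here $S_\pm$ consists of the side-$e$ mid and top targets at $w$ and at $w'$ whose index $j$ has $\chi_j(u)=\pm1$.

Extend each $h^{j,k}$ by giving $a_1$ to all guards and $a_i$ to each anchor $z_i$. Then every $h^{j,k}$ passes every test.

A target is adjacent to at most $2(m+1)$ origins. It occurs in at most $14(m+1)$ tests, each with at most $K+4$ guards. Every other vertex has at most $5m+2K+4$ neighbors. The degree is thus at most $20(K+4)m$.

Lemma 15 gives $\psi_2(a_3)>\psi_2(a_2)$, so some label $y^*$ has $D:=\ell(a_3,y^*)-\ell(a_2,y^*)>0$. Put $C_0=8+24/c_0$ and $\zeta=\gamma^2/(96C_0)$. With probability $\zeta$, the distribution $\mu$ draws a uniform origin with label $y^*$. Otherwise it chooses a uniform family, a uniform test in that family, and an agent from the test's normalized guard measure. Define $\delta_{j,k}=\chi_j(u)w_k$ at the origin $(u,w)$, and $\delta_{j,k}=0$ elsewhere.

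**Step 4: the arms.** The loss of $h^{j,k}$ at $(u,w)$ is
$$\ell(a_3,y^*)-\frac D4(1-\chi_j(u))(1-w_k).$$
Hence all $h^{j,k}$ have the same expected loss $\bar\ell_0$. By orthogonality of characters,
$$J_{j',k'}(h^{j,k})=-\kappa\,\mathbf 1\{(j',k')=(j,k)\},\qquad\kappa:=\zeta D/4.\tag{5}$$
This proves (H1).

Partition the origins into *cells* according to their report under $h^{j,k}$. The cells of side-1 and side-2 targets have the respective forms
$$\{u:\chi_j(u)=1\}\times\{w,-w\},\qquad\{u:\chi_j(u)=-1\}\times\{w,\tau_k^2w\}.$$
We claim that
$$\delta_{j',k'}\text{ sums to zero on every cell whenever }(j',k')\ne(j,k).\tag{6}$$
In a cell of the first form, the two values of the $k'$th coordinate cancel. The same holds in a cell of the second form if $k'\ne k$. If $k'=k$, then $j'\ne j$, and
$$\sum_{u:\chi_j(u)=-1}\chi_{j'}(u)=\frac12\sum_u\big(\chi_{j'}(u)-\chi_{j+j'}(u)\big)=0.$$

**Step 5: arbitrary classifiers.** Fix $f$, and let $\varphi_0,\varphi_1,\varphi_2$ be the fractions of tests that it fails in the three families.

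Fix a side $e$. Call a link *broken* if at least half of its tests in family $e$ fail. At most $8\varphi_e|W|$ links are broken. Call $j$ *active at $w$* if $f$ exceeds $a_1$ on $\mathrm{mid}_j^e(w)$ or on $\mathrm{top}_j^e(w)$. Two distinct characters disagree on exactly half of $U$. Hence a link $(w,w')$ is broken whenever some $j$ is active at $w$ and some $j'\ne j$ is active at $w'$.

If $(w,w)$ is not broken, then at most one index is active at $w$, and some test of this link passes. By (4), exactly one index $j$ is active, with $f(\mathrm{mid}_j^e(w))=a_2$ and $f(\mathrm{top}_j^e(w))=a_3$. Let $Z_j$ be the set of such $w$. Let $Z_0$ be the set of $w$ for which $(w,w)$ is broken.

Let $j_e\in[m]$ maximize $|Z_j|$. Every other $Z_j$ with $j\in[m]$ has size at most $|W|/2$. An edge leaving it either ends in $Z_0$ or is a broken link. By expansion,
$$c_0\sum_{j\in[m]\setminus\{j_e\}}|Z_j|\le3|Z_0|+\#\{\text{broken links with }w\ne w'\}\le24\varphi_e|W|.$$
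Therefore $|W\setminus Z_{j_e}|\le C_0\varphi_e|W|$.

Set $\iota=\iota(f)=(j_1,j_2)$. Call $w$ *typical* if its family-0 test passes and it belongs to $Z_{j_e}$ on both sides $e$. For typical $w$, consider the closed neighborhood of an origin $(u,w)$. The classifiers $f$ and $h^\iota$ exceed $a_1$ at the same vertices of this neighborhood and agree on them. One of these vertices is $\mathrm{mid}^2_{j_2}(w)$. So the origin makes the same report and receives the same decision under both classifiers.

Let $B$ be the set of agents at origins with atypical $w$, and put $\beta=\beta(f)=\mu(B)$. Then $\beta\le\zeta C_0(\varphi_0+\varphi_1+\varphi_2)$. By Lemma 16,
$$\bar\ell(f)-\bar\ell_0\ge\frac{1-\zeta}3\cdot\frac{\gamma^2}8(\varphi_0+\varphi_1+\varphi_2)-\beta\ge\frac{\gamma^2}{48\zeta C_0}\beta-\beta=\beta.$$
Since $\delta_i$ vanishes on guards, $J_i(f)\ge J_i(h^\iota)-\beta$. Together with (5), this is the required bound on $J_i(f)$.

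It remains to bound $I_i(f)$. For $i=\iota$, use $I_i(f)\le1$. For $i\ne\iota$, partition the agents into the sets $C\setminus B$, where $C$ ranges over the cells of $h^\iota$, and singletons. The observation $o_f$ is constant on each part. By Jensen's inequality, omitting empty parts,
$$I_i(f)\le\mu(B)+\sum_C\frac{\big(\int_{C\setminus B}\delta_i\,d\mu\big)^2}{\mu(C\setminus B)}.$$
Each integral has absolute value at most $\mu(C\setminus B)$. By (6), it also has absolute value at most $\mu(C\cap B)$. Thus $I_i(f)\le2\beta$, which proves (H2).

**Step 6: one-sided labels.** Let $a_1$ be rejection and $a_3$ acceptance. Delete all mid targets and all sets $S_2$. A test now has a clique $Q$ of four guards:

| Joined to | Label | Mass |
|---|---|---|
| $S_1$ | $-1$ | $1/2$ |
| $S_1\cup S\cup S'$ | $+1$ | $1/2$ |
| $S_1\cup S$ | $-1$ | $1/16$ |
| $S_1\cup S'$ | $-1$ | $1/16$ |

A classifier passes if it rejects all of $Q\cup S_1$ and exactly one of $S,S'$ contains an accepted vertex. Passing costs $1/16$, and failing costs at least $1/8$. So Lemma 16 holds with $\gamma=1/2$.

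Give each origin a uniform label $y$, and set $\delta_{j,k}=-y\chi_j(u)w_k$. Under $h^{j,k}$, the origin $(u,w)$ is rejected exactly when $\chi_j(u)=w_k=-1$. Its loss is
$$\frac{1-y}2+\frac y4(1-\chi_j(u))(1-w_k).$$
This gives (H1) and (5) with $\kappa=\zeta/4$.

Define cells of agents by the observation under $h^{j,k}$. A cell of accepted agents is a cell from Step 4 with a fixed label, so it satisfies (6). A cell of rejected agents is a single origin with both labels, and every $\delta_{j',k'}$ sums to zero on it.

Step 5 now applies, with $j$ active at $w$ when $\mathrm{top}_j^e(w)$ is accepted. For typical $w$, the classifiers $f$ and $h^\iota$ agree on the whole closed neighborhood of each origin $(u,w)$. Reports and decisions again coincide, and the remaining estimates are unchanged. ∎

### B.4 Proof of Lemma 14

The label distributions of full support form a connected set. It is covered by the finitely many relatively closed sets on which a given decision is optimal. If these sets were disjoint, one decision would be optimal throughout, and hence dominant. So two decisions $b\ne b'$ are both optimal for some distribution of full support. Under this distribution, $\ell(b,y)-\ell(b',y)$ has mean zero and positive variance.

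Take $d=\min\{\lfloor\log_2n\rfloor,T\}=\Omega(\log n)$ isolated vertices and the class $\{b,b'\}^d$. Present the vertices cyclically, with independent labels from this distribution. In each round, the learner's expected loss is at least that of $b$.

On each vertex, the better of $b$ and $b'$ in hindsight improves on their average by half the absolute value of a sum of at least $\lfloor T/d\rfloor$ independent copies of $\ell(b,y)-\ell(b',y)$. The expectation of this improvement is $\Omega(\sqrt{T/d})$. Summing over the vertices gives regret $\Omega(\sqrt{Td})=\Omega(\sqrt{T\log n})$. ∎
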